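# Global Maximum on Convex Sets: A Converse to the Weierstrass Theorem for Convex-plus-Continuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be the sum of a proper lower semi-continuous convex function on a Banach space, with domain $D$, and of an arbitrary norm-continuous function on $D$. We show that $\Phi$ attains its supremum on every nonempty weakly compact convex subset of $D$ exactly when it is sequentially weakly upper semi-continuous on $D$. This covers all continuous functions, and it contains the theorem of Ernst and Théra on convex functions in reflexive spaces. When the continuous summand is locally uniformly continuous, we also characterize attainment on all bounded closed convex subsets of $D$, in any Banach space. An example shows that this second characterization fails for merely continuous functions.

*Keywords:* Global maximum, Weierstrass theorem, weak semi-continuity, variational principle, reflexivity

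## 1. Introduction and notation

The direct method produces a maximizer from two ingredients: weak compactness of the constraint set, and sequential weak upper semi-continuity of the objective. This note is about the necessity of the second ingredient when only *convex* constraint sets are allowed.

Let $X$ be a real Banach space, and let $\Gamma_0(X)$ be the set of proper, convex, lower semi-continuous (*lsc*) functions $X\to\mathbb R\cup\{+\infty\}$. A real function $\Phi$ on $D\subset X$ is *sequentially weakly upper semi-continuous* (*usc*) if $\limsup_n\Phi(x_n)\le\Phi(x)$ whenever a sequence $(x_n)$ in $D$ converges weakly to $x\in D$.

The necessity of weak compactness has a long history. James [9] proved that a bounded closed convex set on which every continuous linear functional attains its supremum is weakly compact. Saint Raymond [12] and Pérez-Aros and Thibault [11] obtained versions for the sublevel sets of a function whose linear perturbations all attain their infimum. Concerning the objective, Tian and Zhou [13] characterized attainment on one fixed compact set by a transfer continuity condition; see [14] for a survey of such conditions.

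The closest result to ours that we know of is due to Ernst and Théra [7]. For $X$ reflexive and $\Phi\in\Gamma_0(X)$, they showed that attainment of the supremum on all nonempty bounded closed convex subsets of $\operatorname{Dom}\Phi$ is equivalent to sequential weak continuity of $\Phi$ on its domain. Their proof of necessity, which works in any normed space, selects a weakly convergent sequence along which $\Phi$ increases to a level $\alpha$. Convexity of $\Phi$ then keeps it below $\alpha$ on the closed convex hull of the sequence. For a nonconvex function, the values along a sequence give no such control on its hull.

We show that convexity of the objective can nevertheless be dispensed with. We consider functions of the form

$$\Phi=\Psi+h\ \text{ on } D=\operatorname{Dom}\Psi,\qquad \Psi\in\Gamma_0(X),\quad h:D\to\mathbb R\ \text{ norm-continuous}.\tag{1}$$

The choice $h=0$ gives the functions of [7], and $\Psi=0$ gives all continuous functions on $X$. For every function (1), attainment on all weakly compact convex subsets of $D$ is equivalent to sequential weak upper semi-continuity (Proposition 2.1, Section 2). The main new ingredient is a geometric property of closed sets that are not weakly closed (Proposition 2.2).

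Section 3 treats all bounded closed convex subsets of $D$. If $h$ is locally uniformly continuous and one of these sets is not weakly compact, then only constant functions attain their supremum on all of them (Proposition 3.1). In contrast, every nonzero separable Banach space carries a nonconstant continuous function that attains its supremum on every nonempty closed convex set (Proposition 3.2).

Topological terms refer to the norm unless stated otherwise, and a closed subset of $D$ means one that is closed in $X$. We write $\mathbb B_X$ for the closed unit ball, and $\mathrm{co}$, $\overline{\mathrm{co}}$ for the convex and closed convex hulls. A finite lsc convex function on a segment is continuous. Hence a function (1) is lsc on $D$ and continuous on every segment of $D$.

Let $(e_n)$ be the unit vectors of $\ell_1=c_0^*$, and put

$$S=\Big\{a\in\ell_1:\ a_n\ge0\ \ \forall n,\quad \sum_n a_n\le1\Big\}.$$

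This set is convex, and it is compact and metrizable in the weak\* topology. If $p_n\to p$ weakly in $X$, or weak\* in a dual space, we set

$$\operatorname{hull}(p_n)=\Big\{p+\sum_n a_n(p_n-p):\ a\in S\Big\}.\tag{2}$$

The affine map on $S$ appearing in (2) is Lipschitz. It is also continuous from the weak\* topology to the weak (respectively weak\*) topology. So $\operatorname{hull}(p_n)$ is convex and weakly (respectively weak\*) compact. In the first case it equals $\overline{\mathrm{co}}\{p_n\}$, by Mazur's theorem.

We shall use the following three results.

- **Ekeland's principle** [6]. Let $G$ be lsc and bounded below on a closed subset $L$ of a Banach space. If $\lambda,r>0$ and $G(z)\le\inf_LG+\lambda r$, there is $y\in L$ with $\|y-z\|\le r$ and $G+\lambda\|\cdot-y\|\ge G(y)$ on $L$.
- **The Odell–Schlumprecht theorem** [10, Main Theorem, a)]. Every separable Banach space has an equivalent norm for which each relatively weakly compact sequence $(y_n)$ with $\lim_m\lim_n\|y_m+y_n\|=2\lim_n\|y_n\|$ converges in norm.
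- **The Kadec–Pełczyński criterion** [2, Theorem 1.5.6]. Let $A$ be a bounded subset of a Banach space, with $0$ outside its norm closure. If the weak closure of $A$ is not weakly compact, then $A$ contains a basic sequence.

## 2. The main result

**Proposition 2.1.** *Let $X$ be a Banach space and let $\Phi$ be of the form (1). Then $\Phi$ attains its supremum on every nonempty weakly compact convex subset of $D$ if and only if it is sequentially weakly usc on $D$.*

In a reflexive space the weakly compact convex sets are the bounded closed convex sets. Since members of $\Gamma_0(X)$ are weakly lsc, the case $h=0$ then gives [7, Proposition 2.1].

Sufficiency follows by applying the Eberlein–Šmulian theorem to a maximizing sequence. Necessity rests on two propositions. The first one replaces the convexity of the objective, and will be applied to a superlevel set.

**Proposition 2.2.** *Let $K$ be a weakly compact convex subset of a separable Banach space $Y$, and let $F\subset K$ be closed but not weakly closed. Then there are a sequence $(y_n)$ in $F$, converging weakly to some $x\in K$, and $r>0$ such that*

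$$(1-s)z+sw\notin F\qquad\forall z\in\overline{\mathrm{co}}\{y_n\},\ \ w\in K\cap(x+r\mathbb B_Y),\ \ s\in(0,1].\tag{3}$$

The second one deals with possible discontinuities of $\Psi$ on its domain. It will be used again in Section 3.

**Proposition 2.3.** *Let $\psi:S\to\mathbb R$ be bounded, convex and lsc, let $\eta:S\to\mathbb R$ be uniformly continuous, and put $\varphi=\psi+\eta$. If $\varphi(0)<\limsup_n\varphi(e_n)$, there is a weak\* compact convex set $A\subset S$, $A\ne\emptyset$, on which $\varphi$ does not attain its supremum.*

Both proofs start from a perturbation lemma. It produces a minimizing sequence whose weak\* limit is close *in norm* to a prescribed point. The summation of successive perturbations follows the pattern of Borwein and Preiss [3]; see [5, 8] for related variational principles.

**Lemma 2.4.** *Let $E$ be a Banach space and let $F\subset E^*$ have a weak\* closure $L$ that is weak\* compact and metrizable. Let $\theta:F\to\mathbb R$ be bounded, $x_0\in L$ and $\varepsilon>0$. Then there are a point $x\in L$ with $\|x-x_0\|\le\varepsilon$, a sequence $(z_n)$ in $F$ converging weak\* to $x$, and a convex Lipschitz function $g:E^*\to\mathbb R$, weak\* continuous on bounded sets, such that*

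$$\theta+g\ge0\ \text{ on }F,\qquad \theta(z_n)+g(z_n)\to0.$$

**Proof of Lemma 2.4.** For $y\in L$ put $G_0(y)=\sup_V\inf_{F\cap V}\theta$, where $V$ runs over the weak\* neighbourhoods of $y$. The function $G_0$ is bounded and weak\* lsc, and $G_0\le\theta$ on $F$. By metrizability, each $y\in L$ is the weak\* limit of a sequence in $F$ along which $\theta$ tends to $G_0(y)$. Note also that $L$ is bounded and norm-closed.

Choose $\lambda>0$ with $G_0(x_0)\le\inf_LG_0+\lambda\varepsilon/4$. We construct points $x_n\in L$ and bounded weak\* lsc functions $G_n$ on $L$ such that

$$G_n(x_n)\le\inf_LG_n+4^{-n-1}\lambda\varepsilon.\tag{4}$$

Suppose that (4) holds at rank $n-1$. Ekeland's principle gives $x_n\in L$ with $\|x_n-x_{n-1}\|\le2^{-n}\varepsilon$ and

$$G_{n-1}(y)+2^{-n}\lambda\|y-x_n\|\ge G_{n-1}(x_n)\qquad\forall y\in L.$$

Consequently, $L$ is covered by the relatively weak\* open sets

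$$\{y\in L:\ G_{n-1}(y)+2^{-n}\lambda\langle y-x_n,\xi\rangle>G_{n-1}(x_n)-4^{-n-1}\lambda\varepsilon\},\qquad\xi\in\mathbb B_E.$$

Let the finite set $A_n\subset\mathbb B_E$ index a subcover, and define

$$g_n(y)=2^{-n}\lambda\max_{\xi\in A_n}\langle y-x_n,\xi\rangle\quad(y\in E^*),\qquad G_n=G_{n-1}+g_n.$$

As $g_n(x_n)=0$, relation (4) holds at rank $n$.

The sequence $(x_n)$ converges in norm to some $x\in L$ with $\|x-x_0\|\le\varepsilon$. The series $\sum g_n$ converges uniformly on bounded sets. Its sum is therefore convex, $\lambda$-Lipschitz and weak\* continuous on bounded sets, and $G_n$ tends to $G=G_0+\sum g_n$ uniformly on $L$. By (4) and lower semi-continuity,

$$G(x)\le\liminf_nG(x_n)=\inf_LG.$$

Put $g=\sum g_n-G(x)$. Then $\theta+g\ge G_0+g\ge0$ on $F$, and $G_0(x)+g(x)=0$. It remains to choose $z_n\in F$ with $z_n\to x$ weak\* and $\theta(z_n)\to G_0(x)$. □

**Proof of Proposition 2.2.** The assertion does not depend on the choice of an equivalent norm, so we give $Y$ the Odell–Schlumprecht norm. Since $Y$ is separable, $K$ is weakly metrizable. We regard it as a weak\* compact subset of $Y^{**}$.

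Take $x_0\notin F$ in the weak closure of $F$. Apply Lemma 2.4 with $\theta=\|\cdot\|$ and $0<\varepsilon<\operatorname{dist}(x_0,F)$, and put $N=\|\cdot\|+g$. The function $N$ is convex and Lipschitz, and

$$N\ge0\ \text{ on }F,\qquad N(z_n)\to0,\qquad z_n\to x\in K\setminus F\ \text{ weakly}.$$

Let $\varepsilon_n=N(z_n)^{1/2}+1/n$. Ekeland's principle on $F$ gives $y_n\in F$ with $\|y_n-z_n\|\le\varepsilon_n$ and

$$N(y)\ge N(y_n)-\varepsilon_n\|y-y_n\|\qquad\forall y\in F.\tag{5}$$

Then $y_n\to x$ weakly and $N(y_n)\to0$, so $\|y_n\|\to-g(x)$.

Pass to a subsequence for which $\lim_m\lim_n\|y_m+y_n\|$ exists. This subsequence does not converge in norm, because $F$ is closed and $x\notin F$. The choice of the norm therefore gives

$$\lim_m\lim_n\|y_m+y_n\|<-2g(x).$$

As $g$ is weakly continuous on $K$, it follows that $\lim_m\lim_nN\big(\tfrac12(y_m+y_n)\big)=-3\gamma$ for some $\gamma>0$. Discard finitely many terms, so that all the inner limits are less than $-2\gamma$, and then select indices inductively. In this way we arrange that

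$$N\Big(\frac{y_m+y_n}2\Big)\le-2\gamma\quad\forall m\ne n,\qquad\qquad\varepsilon_n\operatorname{diam}K<\gamma\quad\forall n.\tag{6}$$

The points $\frac12(y_n+y_{n+1})$ tend weakly to $x$, so $N(x)\le-2\gamma$. Hence the weakly compact convex set

$$W=\{w\in K:\ N(w)\le-\gamma\}$$

contains $K\cap(x+r\mathbb B_Y)$ for some $r>0$. It also contains all the midpoints in (6).

We claim that

$$\overline{\mathrm{co}}\{y_n\}\subset Z:=\bigcup_n\mathrm{co}\big(\{y_n\}\cup W\big).\tag{7}$$

Consider a finite convex combination $\sum a_ny_n$. If $0<a_i\le a_j$ with $i\neq j$, rewrite

$$a_iy_i+a_jy_j=2a_i\,\frac{y_i+y_j}2+(a_j-a_i)y_j.$$

After finitely many such steps, we have a convex combination of midpoints and of at most one $y_n$. Thus $\mathrm{co}\{y_n\}\subset Z$. Moreover, since $x\in W$, the set $Z$ is the image of $\{x,y_1,y_2,\dots\}\times W\times[0,1]$ under $(y,w,t)\mapsto(1-t)y+tw$. So $Z$ is weakly compact, and (7) follows.

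Finally, let $y=(1-s)z+sw$ be as in (3). By (7) and the convexity of $W$, we have $y=(1-t)y_n+tw'$ for some $n$, some $w'\in W$ and some $t\in[s,1]$. Using $N(y_n)\ge0$, $t>0$ and (6), we obtain

$$N(y)\le N(y_n)-t\gamma<N(y_n)-t\varepsilon_n\|w'-y_n\|=N(y_n)-\varepsilon_n\|y-y_n\|.$$

By (5), $y\notin F$. □

**Proof of Proposition 2.3.** Fix $\alpha$ with $\varphi(0)<\alpha<\limsup_n\varphi(e_n)$, and let $F=\{a\in S:\varphi(a)=\alpha\}$. As $\varphi$ is continuous on segments, $F$ meets $[0,e_n]$ for infinitely many $n$. Hence $0$ lies in the weak\* closure of $F$.

Put $\omega=\sup\psi-\inf\psi$. Convexity gives $\psi(a)\le\psi(0)+\omega\|a\|$ on $S$, so there is $d>0$ such that

$$\varphi(a)<\alpha\qquad\forall a\in S,\ \|a\|\le2d.\tag{8}$$

Choose $\lambda>\omega/d$. The function $\eta$ is bounded, being uniformly continuous on a bounded convex set. Apply Lemma 2.4 with $\theta=\lambda\|\cdot\|-\eta$, $x_0=0$ and $\varepsilon=d$. We get a function $g$ and a sequence $(z_n)$ in $F$ with weak\* limit $p\in S$, $\|p\|\le d$. Define on $S$

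$$\rho=\lambda\|\cdot\|-\eta+g,\qquad N=\varphi+\rho=\psi+\lambda\|\cdot\|+g.$$

Then $\rho$ is uniformly continuous, $N$ is convex and lsc, and

$$N\ge\alpha\ \text{ on }F,\qquad\rho(z_n)\to0,\qquad N(z_n)\to\alpha.\tag{9}$$

By (8), $\|z_n\|>2d$. Since $g(z_n)\to g(p)$,

$$\alpha-N(p)=\lim_n\big(N(z_n)-N(p)\big)\ge\lambda d-\omega>0.$$

We now apply the construction of [7] to the convex function $N$. Take $\alpha_n\in(N(p),\alpha)$ with $\alpha_n\to\alpha$. Choose $p_n=(1-t_n)z_n+t_np$, with $t_n\in[0,1]$, such that $N(p_n)=\alpha_n$. By convexity,

$$t_n\big(N(z_n)-N(p)\big)\le N(z_n)-\alpha_n\to0.$$

Thus $t_n\to0$, and so $\|p_n-z_n\|\to0$. It follows that $p_n\to p$ weak\*, that $\rho(p_n)\to0$, and that $\varphi(p_n)=\alpha_n-\rho(p_n)\to\alpha$.

Let $A=\operatorname{hull}(p_n)\subset S$. For $a\in S$, convexity and lower semi-continuity give

$$N\Big(p+\sum_na_n(p_n-p)\Big)\le\Big(1-\sum_na_n\Big)N(p)+\sum_na_n\alpha_n<\alpha.$$

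By (9), $\varphi$ does not take the value $\alpha$ on $A$. But $A$ is convex, $\varphi(p)<\alpha$ by (8), and $\varphi$ is continuous on segments. Hence $\varphi<\alpha$ on $A$, while $\sup_A\varphi=\alpha$. □

**Proof of Proposition 2.1.** Only necessity remains. Suppose that $\Phi$ attains its supremum on every nonempty weakly compact convex subset of $D$.

*Step 1: $\Psi$ is continuous on $D$.* Otherwise, as $\Psi$ is lsc, there are $\zeta>0$ and $x_n\to x_0$ in $D$ with $\Psi(x_n)\ge\Psi(x_0)+\zeta$. Moving $x_n$ along $[x_0,x_n]$, we may assume equality. Define $Ta=x_0+\sum_{n\ge1}a_n(x_n-x_0)$ for $a\in S$.

The set $T(S)=\overline{\mathrm{co}}\{x_n\}$ is norm-compact and lies in $\{\Psi\le\Psi(x_0)+\zeta\}\subset D$. On this set $\Psi$ is bounded and $h$ is uniformly continuous. Since $\Phi(Te_n)\to\Phi(T0)+\zeta$, Proposition 2.3 applies to $\psi=\Psi\circ T$ and $\eta=h\circ T$. For the resulting set $A$, the image $T(A)\subset D$ is weakly compact and convex, and $\Phi$ does not attain its supremum on it. This is a contradiction.

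*Step 2: if $x_n\to x_0$ weakly, with $x_n,x_0\in D$, then $\overline{\mathrm{co}}\{x_n\}\subset D$.* By (2), a point of this hull has the form $z=\sum_{n\ge0}a_nx_n$ with $a_n\ge0$ and $\sum_{n\ge0} a_n=1$. Fix $j$ with $a_j>0$. By Step 1, $\Psi$ is bounded above on $U\cap D$ for some open ball $U$ centred at $x_j$. Since $\Psi$ is lsc on $X$, we have $U\cap\overline D\subset D$. The points

$$v_m=\frac{a_jx_j+\sum_{n>m}a_nx_n}{a_j+\sum_{n>m}a_n},\qquad m\ge j,$$

belong to $\overline D$ and tend to $x_j$, so $v_m\in D$ for large $m$. As $z\in\mathrm{co}\{v_m,x_0,\dots,x_m\}$, we get $z\in D$.

*Step 3: conclusion.* Suppose that $\Phi$ is not sequentially weakly usc. Then there are $x_n\to x_0$ weakly in $D$ and $\alpha\in\mathbb R$ with $\Phi(x_n)\ge\alpha>\Phi(x_0)$ for all $n\ge1$. The set $K=\overline{\mathrm{co}}\{x_n\}$ is weakly compact and lies in a separable closed subspace. By Steps 1 and 2, $K\subset D$ and $\Phi$ is continuous on $K$. Hence

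$$F=\{y\in K:\ \Phi(y)\ge\alpha\}$$

is closed, but it is not weakly closed.

Let $(y_n)$ and $x$ be given by Proposition 2.2. Choose $t_n\in(0,1)$ so small that

$$p_n=(1-t_n)y_n+t_nx\quad\text{satisfies}\quad\Phi(p_n)>\alpha-\frac1n.$$

Then $p_n\to x$ weakly, and $C=\overline{\mathrm{co}}\{p_n\}$ is a weakly compact convex subset of $\overline{\mathrm{co}}\{y_n\}$. By (2), each point of $C$ can be written as

$$x+\sum_na_n(1-t_n)(y_n-x),\qquad a\in S.$$

The number $s=1-\sum_na_n(1-t_n)$ is positive, and the point equals $(1-s)z+sx$ for some $z\in\overline{\mathrm{co}}\{y_n\}$. By (3), it is not in $F$. Thus $\Phi<\alpha$ on $C$ and $\sup_C\Phi=\alpha$, a contradiction. □

For continuous functions on a reflexive space, constraint sets with interior points already suffice.

**Corollary 2.5.** *Let $X$ be reflexive and let $\Phi:X\to\mathbb R$ be continuous. Then $\Phi$ attains its supremum on every bounded closed convex set with nonempty interior if and only if it is sequentially weakly usc.*

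**Proof of Corollary 2.5.** Again only necessity needs proof. Suppose that $x_n\to x_0$ weakly and $\Phi(x_n)\ge\alpha>\Phi(x_0)$, and let $F=\{\Phi\ge\alpha\}$. There is a separable closed subspace $Y$ containing $(x_n)$ such that

$$\operatorname{dist}(y,F)=\operatorname{dist}(y,F\cap Y)\qquad\forall y\in Y.\tag{10}$$

Indeed, start from the span of $(x_n)$. For each point $y$ of a countable dense subset of the current subspace, adjoin a sequence in $F$ whose distances to $y$ tend to $\operatorname{dist}(y,F)$. Repeat this countably many times and take the closed span.

Let $K$ be a closed ball of $Y$ containing $(x_n)$. Carry out the construction of Step 3 for $K$ and $F\cap K$, obtaining $x$, $r$ and $C$. The set $K\cap(x+r\mathbb B_Y)$ contains a ball $w+2\delta\mathbb B_Y$ with $\delta>0$. By (3) and (10),

$$\operatorname{dist}\big((1-s)z+sw,F\big)\ge2s\delta\qquad\forall z\in C,\ s\in(0,1].$$

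Since also $C\cap F=\emptyset$, the set $\mathrm{co}\big(C\cup(w+\delta\mathbb B_X)\big)$ misses $F$. It is weakly compact and has nonempty interior. The supremum of $\Phi$ on it is $\alpha$, and it is not attained. □

To illustrate, let $\Omega\subset\mathbb R^n$ be a bounded Lipschitz domain, let $1<p<\infty$, and let $f$ be a continuous function on $m\times n$ matrices with $0\le f(\xi)\le c(1+|\xi|^p)$. The functional $J(u)=\int_\Omega f(\nabla u)$ is continuous on $W^{1,p}(\Omega;\mathbb R^m)$. It is sequentially weakly lsc exactly when $f$ is quasiconvex in Morrey's sense [1]. By Corollary 2.5 applied to $-J$, quasiconvexity is therefore necessary and sufficient for $J$ to have a minimizer on every bounded closed convex set with nonempty interior.

**Remark 2.6.** Hypothesis (1) cannot be replaced by upper semi-continuity. In $\ell_2$, the function equal to $1$ on the unit sphere and to $0$ elsewhere is usc and attains its supremum on every nonempty set, but it is not sequentially weakly usc.

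Nor can (1) be replaced by lower semi-continuity together with continuity on segments, even in $\mathbb R^2$. Let $I_n$ be the bounded complementary intervals of the Cantor set. Choose a closed disc $D_n$ inside the sector $\{(a,b):a>0,\ b/a\in I_n\}$ and inside $\frac1n\mathbb B_{\mathbb R^2}$. Let $\Phi=\sum\beta_n$, where $\beta_n:\mathbb R^2\to[0,1]$ is continuous, vanishes off $D_n$ and equals $1$ at its centre. Then $\Phi$ is continuous off the origin, and at the origin it is lsc but not usc. A line through the origin meets at most one disc, so $\Phi$ is continuous on all lines.

Let $C$ be a nonempty compact convex set. If $C$ meets only finitely many discs, $\Phi$ is continuous on $C$. Otherwise $C$ contains $0$ and two points $v,w$ of different discs. Infinitely many $I_n$ lie between the slopes of $v$ and $w$, so $\mathrm{co}\{0,v,w\}$ contains the centre of some disc, where $\Phi=1$. In both cases the supremum on $C$ is attained.

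## 3. Bounded sets in arbitrary Banach spaces

We now allow constraint sets that are not weakly compact. We call $h$ *locally uniformly continuous* on $D$ if each point of $D$ is the centre of an open ball $U$ such that $h$ is uniformly continuous on $U\cap D$.

**Proposition 3.1.** *Let $X$ be a Banach space and let $\Phi$ be of the form (1), with $h$ locally uniformly continuous on $D$. Then $\Phi$ attains its supremum on every nonempty bounded closed convex subset of $D$ if and only if at least one of the following holds:*

*(a) $\Phi$ is constant on $D$;*

*(b) every bounded closed convex subset of $D$ is weakly compact, and $\Phi$ is sequentially weakly usc on $D$.*

With $h=0$, this answers the question studied in [7] for all of $\Gamma_0(X)$ in every Banach space. With $\Psi=0$, it shows that a nonconstant locally Lipschitz function on a nonreflexive space always fails to attain its supremum on some bounded closed convex set.

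**Proof of Proposition 3.1.** In view of Proposition 2.1, it suffices to show that $\Phi$ is constant if it has the attainment property and some bounded closed convex set $C\subset D$ is not weakly compact.

By Baire's theorem, one of the closed sets $C\cap\{\Psi\le m\}$ has an interior point $c$ relative to $C$. It then contains $(1-\delta)c+\delta C$ for small $\delta>0$. Replacing $C$ by this homothetic copy, we may assume that $\Psi$ is bounded above on $C$.

Let $U$ be an open ball such that $h$ is uniformly continuous on $U\cap D$. Suppose that $\Phi(x)<\Phi(y)$ for some $x,y\in U\cap D$. As $\Phi$ is lsc at $y$, for small $\delta>0$ the set $C'=(1-\delta)y+\delta C$ satisfies

$$C'\subset U\cap D,\qquad\inf_{C'}\Phi>\Phi(x).\tag{11}$$

The bounded closed convex set $C'-x$ misses $0$ and is not weakly compact. By the Kadec–Pełczyński criterion, it contains a basic sequence $(u_n)$.

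Define $Ta=x+\sum a_nu_n$ for $a\in S$. This affine Lipschitz map takes its values in $\mathrm{co}(\{x\}\cup C')\subset U\cap D$. On this bounded set, $\Psi$ is bounded above by convexity, and bounded below because it has a continuous affine minorant. By (11), Proposition 2.3 applies to $\Psi\circ T$ and $h\circ T$. It gives a weak\* compact convex set $A$ such that $\Phi$ does not attain its supremum on the nonempty bounded convex set $T(A)$.

This set is closed. Indeed, let $Ta^k\to z$ with $a^k\in A$. Passing to a subsequence, we have $a^k\to a\in A$ coordinatewise. The vector $z-x$ lies in the closed span of $(u_n)$, and by continuity of the coordinate functionals its $n$-th coordinate is $a_n$. Hence $z=Ta$.

We have contradicted the attainment property. So $\Phi$ is locally constant on the convex set $D$, and hence constant. □

The uniformity assumption cannot be omitted. Recall that a norm is *locally uniformly rotund* (LUR) if

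$$2\|z\|^2+2\|y_n\|^2-\|z+y_n\|^2\to0\quad\text{implies}\quad\|y_n-z\|\to0.$$

Every separable Banach space has an equivalent LUR norm (Kadec's theorem, see [4, Chapter II]). The next result therefore applies, after renorming, to $c_0$ and $\ell_1$.

**Proposition 3.2.** *Let $X\neq\{0\}$ be a Banach space with an LUR norm. There is a continuous function $\Phi:X\to[0,1]$, equal to $1$ on $\frac13\mathbb B_X$ and to $0$ outside $\mathbb B_X$, which attains its supremum on every nonempty closed convex subset of $X$.*

**Proof of Proposition 3.2.** Let $u=\|\cdot\|^2$. For $k\ge1$, let $m_k$ be the largest convex minorant of

$$M_k(z)=\inf\Big\{\frac{u(z+v)+u(z-v)}2:\ \|v\|\ge\frac1k\Big\}.$$

Then $u\le m_{k+1}\le m_k\le(\|\cdot\|+1)^2$, so each $m_k$ is continuous. Put $w_k=m_k-u$.

We first check that $w_k(z)>0$ for every $z$. Let $f$ be a subgradient of $u$ at $z$. For all $y$,

$$0\le2u(z)+2u(y)-u(z+y)\le2\big(u(y)-u(z)-\langle f,y-z\rangle\big).$$

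By the LUR property, there is $\rho>0$ such that $u(y)\ge u(z)+\langle f,y-z\rangle+\rho$ whenever $\|y-z\|\ge1/k$. For any $y$ and any $v$ with $\|v\|\ge1/k$, one of the points $y\pm v$ is at distance at least $1/k$ from $z$. Hence $M_k\ge u(z)+\langle f,\cdot-z\rangle+\rho/2$ on $X$, which gives $w_k(z)\ge\rho/2$.

Equip $\Delta=\{0,1\}^{\{1,2,\dots\}}$ with the product topology, the lexicographic order and the fair coin-tossing measure $\mu$. For $t\in\Delta$ set

$$u_t=u+\sum_{k\ge1}3^{-k}t_kw_k=\frac u2+\sum_{k\ge1}3^{-k}(u+t_kw_k).\tag{12}$$

Each function $u+t_kw_k$ is convex, and $u_t(x)$ is jointly continuous in $(t,x)$. Since $w_1\ge w_2\ge\dots>0$, the map $t\mapsto u_t(x)$ is strictly increasing for every $x$. Define

$$I(x)=\{t\in\Delta:\ u_t(x)\le1\},\qquad\Phi(x)=\mu(I(x)).$$

The set $I(x)$ is a closed initial segment of $\Delta$. For each $x$, at most one $t$ satisfies $u_t(x)=1$, so $\Phi$ is continuous by dominated convergence. If $\|x\|>1$, then $I(x)=\emptyset$. If $\|x\|\le\frac13$, then (12) gives $u_t(x)\le\frac1{18}+\frac{16}{18}<1$, so $I(x)=\Delta$.

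Suppose that $\alpha=\sup_C\Phi$ is not attained on some nonempty closed convex set $C$. Choose $x_n\in C$ with $\Phi(x_n)>0$ strictly increasing to $\alpha$. The points $t^n=\max I(x_n)$ increase, and so they converge coordinatewise to their supremum $t^*$. Since $\mu\{t:t\le t^*\}\ge\alpha$, non-attainment implies

$$u_{t^*}(z)>1\qquad\forall z\in C.\tag{13}$$

Fix $k$, and let $m>n$, with $n$ so large that $t^n$ and $t^*$ have the same first $k$ coordinates. Both $u_{t^n}(x_n)$ and $u_{t^n}(x_m)$ are at most $1$. Suppose that $\|x_n-x_m\|\ge2/k$, and let $z=\frac12(x_n+x_m)\in C$. By the second expression in (12),

$$u_{t^n}(z)\le1-\frac12\Big(\frac{u(x_n)+u(x_m)}2-u(z)\Big)\le1-\frac{w_k(z)}2.$$

Therefore

$$u_{t^*}(z)\le u_{t^n}(z)+\sum_{j>k}3^{-j}w_j(z)\le1,$$

contrary to (13). Thus $\|x_n-x_m\|<2/k$, and $(x_n)$ is a Cauchy sequence. Its limit lies in $C$, and $\Phi$ equals $\alpha$ there, a contradiction. □

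**Remark 3.3.** Proposition 3.2 also shows that Proposition 2.1 is false for weak\* topologies. On $\ell_1$, take an equivalent LUR norm $|\cdot|\le\frac16\|\cdot\|_1$, and apply Proposition 3.2 to the LUR norm given by $\|a\|^2=|a|^2+4(\sum_ia_i)^2$. The resulting continuous function attains its supremum on every nonempty weak\* compact convex set. Yet $e_1-e_n\to e_1$ weak\*, while $\Phi(e_1-e_n)=1$ and $\Phi(e_1)=0$.
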